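\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Q}{\mathcal Q}
\newcommand{\toP}{\xrightarrow{\mathbb P}}

\title{Bayesian and Conformal Intervals for Next Generation Reservoir
Computing Trained on a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Next generation reservoir computing (NGRC) is trained on the overlapping delay
windows of one time series, but the existing high-dimensional comparison of its
Bayesian and conformal intervals assumes independent or widely separated
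Gaussian windows, an exact linear readout, and a diffuse prediction error. We
remove these assumptions. For quadratic NGRC on consecutive windows of a
stationary mixing process with summable cumulants, we obtain deterministic
equivalents for both interval widths and both coverage probabilities in
proportional dimension. The process may be nonlinear and non-Gaussian, and the
response may be its own future value. The usual scalar effective ridge penalty
is replaced by a function of temporal frequency, which solves a separate
Marchenko--Pastur equation at each frequency. The forecast error behaves like
the residual of a frequency-weighted population ridge regression plus an
independent Gaussian variable. Independent windows give the correct limiting
Bayesian width at every penalty if and only if the series is serially
uncorrelated. The known phase boundary between the two intervals nevertheless
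survives for random-effects readouts, although it can fail for concentrated
ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Forecasts of systems with memory are usually learned from a single observed
trajectory. Next generation reservoir computing (NGRC) slides a window of $d$
delays along that trajectory, expands each window into linear and quadratic
features, and fits a ridge readout \cite{Gauthier}. The number of features is
$p\asymp d^2$, so it is easily comparable to the number $n$ of fitting windows.
The design matrix then has order $n^2$ entries built from only order $n$ random
variables, and each row shares observations with order $\sqrt n$ other rows.

Popa, Basu and Wells \cite{PBW} recently compared Bayesian ridge and
split-conformal intervals in this regime. Their main NGRC result (Theorem~3
there) approximates both widths by resolvent traces. It assumes independent
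Gaussian delay vectors, an exact linear model with independent Gaussian noise,
and a random-effects readout. Their Corollary~2 allows a deterministic readout
if the ridge-transformed bias is diffuse. Their coupling result reaches
dependent data by thinning, which needs a trajectory of length at least of
order $n^{3/2}$ and does not apply to overlapping windows. We analyze the
overlapping design itself, for which a trajectory of length $(1+o(1))n$
suffices.

First, we determine both widths and both coverage probabilities
(Theorem~\ref{thm:main}). No Gaussianity, correct specification, or diffuseness
is assumed, and the noise need not be independent of the design. In particular,
the theorem covers the forecasting task $y_t=x_{t+H}$ for nonlinear
autoregressions. The result is expressed through an effective penalty
$\kappa(\omega)$ that depends on the frequency $\omega$ and is computed from
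the spectral density of the series.

Second, we show that overlap is a first-order effect. Unless the series is
serially uncorrelated, the limiting Bayesian width differs from its
independent-window value at all but isolated penalties
(Corollary~\ref{cor:overlap}). The theorem therefore cannot be obtained by
comparison with independent windows.

Third, we identify what remains of the phase boundary of \cite{PBW}. For
random-effects readouts it holds for every process in our class, although the
widths themselves change (Corollary~\ref{cor:phase}). For a concentrated
quadratic signal the limiting error is not Gaussian, and the Bayesian interval
can undercover on either side of the boundary.

The main technical step is a counting lemma for cumulant diagrams. It bounds
each diagram by scanning it in two opposite directions, and it is uniform over
readouts of bounded Euclidean norm. A version with four chains proves that the
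random part of the fitted readout is automatically diffuse.

\section{Background}\label{sec:background}

\subsection{High-Dimensional Ridge Regression and Nonlinear Features}

With independent samples, ridge risk is governed by a scalar effective penalty
derived from the Marchenko--Pastur equation \cite{MP,SB,DW}. Independence of
the coordinates can be replaced by concentration of quadratic forms
\cite{BaiZhou,Yaskov}, which covers tensor features \cite{BVZ}. Kernel
regression with $n\asymp d^2$ is treated in \cite{PWZ}, and anisotropic local
laws for non-separable features in \cite{FMPW}. Wen et al.\ \cite{Wen} show
that Gaussian equivalence can fail under quadratic scaling, and they repair it
by retaining a low-dimensional non-Gaussian component. Our residual law is in
the same spirit. All of these works have independent rows.

\subsection{Random Matrices with Temporal Dependence}

Atanasov, Zavatone-Veth and Pehlevan \cite{AZP} compute ridge risk for Gaussian
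designs whose covariance separates into a temporal factor and a feature factor.
Lahiry and Tieplova \cite{LT} allow independent Gaussian columns with several
temporal covariances. The closest random-matrix model is that of Loubaton and
Mestre \cite{LM}, who stack delay windows of a growing number of independent
Gaussian series and obtain Toeplitz-valued fixed-point equations. Our equation
is of a related form. In NGRC, however, the lagged series are the products
$x_tx_{t-h}$, $0\le h<d$. They are not Gaussian, and they and the response may
all be functions of one scalar series.

Our proof uses the moment method. Counting solutions of linear equations among
indices is familiar from random Toeplitz and Hankel matrices \cite{BDJ}, and
the recursion that sums noncrossing pairings is standard in operator-valued
free probability \cite{MS}.

\subsection{Bayesian and Conformal Uncertainty Quantification}

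Burnaev and Vovk \cite{BV} compare conformal and Bayesian ridge intervals in
fixed dimension. Approximate validity of split conformal prediction for
dependent data is studied in \cite{Oliveira,BP,ZCW}, so conformal coverage
under mixing is not the new part of our theorem. The new conclusions concern
the widths and the Bayesian coverage when the readout is not consistently
estimated.

\section{Method}\label{sec:method}

\subsection{NGRC Forecasting on One Trajectory}

Let $(x_t)$ be a centered stationary scalar series with autocovariance $c(h)$,
and let $X_t=(x_t,\ldots,x_{t-d+1})^\top$. Fix $\varsigma>0$. The feature
vector $r_t\in\mathbb R^p$, $p=d(d+3)/2$, has coordinates
\begin{equation}\label{eq:features}
x_{t-i},\qquad \varsigma\{x_{t-i}^2-c(0)\},\qquad
x_{t-i}x_{t-j}-c(i-j)\quad(i<j),
\end{equation}
with lags in $\{0,\ldots,d-1\}$. For a standard Gaussian window,
$\varsigma=1/\sqrt2$ gives the map $\phi_d$ of \cite{PBW}. The choice
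$\varsigma=1$ gives the usual NGRC monomials, centered. The response is
\[
y_t=r_t^\top w_0+u_t,
\]
where $(u_t)$ may depend on $(x_t)$. Independent noise $u_t$ gives the linear
readout model. Taking $w_0=0$ and $u_t=x_{t+H}$ gives $H$-step forecasting.

The readout is fitted on the consecutive origins $1,\ldots,n$. With design
matrix $R$ and response vector $y$, put
\[
S=\frac{R^\top R}{n},\quad A=(S+\lambda I)^{-1},\quad
\widehat w=\frac{AR^\top y}{n},\quad
\widehat\tau_n^2=\frac{\|y-R\widehat w\|^2}{n},\quad
\Sigma=\E r_0r_0^\top .
\]

\subsection{Uncertainty Quantification at the Readout Layer}

Calibration uses the next origins $n+1,\ldots,n+m$ of the same trajectory. The
test pair $(r_*,y_*)$ is taken at any deterministic later origin. Fix
$\alpha\in(0,1)$ and let $z$ be the standard normal $(1-\alpha/2)$ quantile.
Both intervals are centered at $r_*^\top\widehat w$. For a working noise scale
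$\sigma>0$, the Bayesian ridge interval $C_B$ has width
\[
W_B=2z\sigma\sqrt{1+r_*^\top Ar_*/n}.
\]
The split-conformal interval $C_C$ has width $W_C$, equal to twice the
$\lceil(m+1)(1-\alpha)\rceil$th smallest calibration score
$|y_t-r_t^\top\widehat w|$.

\section{Theory}\label{sec:theory}

Let $\beta(h)$ be the total variation distance between the joint law of
$(x_t,u_t)_{t\le0}$ and $(x_t,u_t)_{t\ge h}$ and the product of their laws. We
assume the following.

\begin{enumerate}[label=(A\arabic*)]
\item The process $(x_t,u_t)$ does not depend on $n$. It is strictly stationary
and centered, has all moments, and satisfies $\beta(h)\to0$. For each $k\ge2$
and all $\xi^1,\ldots,\xi^k\in\{x,u\}$,
\[
\sum_{h_2,\ldots,h_k\in\mathbb Z}
|\operatorname{cum}(\xi^1_0,\xi^2_{h_2},\ldots,\xi^k_{h_k})|<\infty .
\]
The spectral density $f(\theta)=\sum_hc(h)e^{-2\pi\mathrm ih\theta}$ is
positive almost everywhere.
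\item $p/n\to\gamma\in(0,\infty)$, $m/d\to\infty$, and $\lambda>0$ is fixed.
\item The readout $w_0=w_{0,n}$ is deterministic, $\sup_n\|w_0\|<\infty$, and
$\liminf_n\E y_0^2>0$.
\end{enumerate}

The cumulant condition is Brillinger's \cite{Brillinger}. It holds whenever all
moments are finite and $\beta(h)$ decays faster than every power
(Appendix~\ref{app:tools}). Thus (A1) holds with $u_t=x_{t+H}$ for stationary
Gaussian ARMA processes. It also holds, after centering, for every
autoregression $x_t=\Phi(x_{t-1},\ldots,x_{t-l})+\varepsilon_t$ with bounded
measurable $\Phi$ and i.i.d.\ Gaussian innovations, by Doeblin's condition.

\subsection{A Frequency-Dependent Effective Penalty}

Integrals in $\theta$ and $\omega$ are over $\mathbb R/\mathbb Z$. Put
$g(\omega,\theta)=f(\theta)f(\omega-\theta)$, and let
$\kappa(\omega)=\kappa(\omega,\lambda)$ be the positive solution of
\begin{equation}\label{eq:kappa}
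1=\frac{\lambda}{\kappa(\omega)}
+\gamma\int\frac{g(\omega,\theta)}{g(\omega,\theta)+\kappa(\omega)}\,d\theta .
\end{equation}
The right side decreases strictly in $\kappa$ from $\infty$ to $0$. Hence the
solution is unique, and it is continuous and even in $\omega$. Write
$\bar\kappa=\int\kappa\,d\omega$ and $\kappa'=\partial_\lambda\kappa$.
Differentiating \eqref{eq:kappa} gives
\begin{equation}\label{eq:chi}
\kappa'=\frac1{1-\chi},\qquad
\chi(\omega)=\gamma\int\frac{g^2}{(g+\kappa)^2}\,d\theta,\qquad
0<\chi<1-\frac\lambda\kappa .
\end{equation}
Informally, the product of the window's Fourier coefficients at $\theta$ and
$\omega-\theta$ has variance $g(\omega,\theta)$ and oscillates at frequency
$\omega$ as the window slides. Only features that oscillate at the same
frequency compete for the same data.

Let $\mu_w$ be the spectral measure of the stationary sequence
$y_t-r_t^\top w$. Define the deterministic readout
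\begin{equation}\label{eq:wbar}
\bar w=\arg\min_{w\in\mathbb R^p}
\Bigl\{\int\frac{d\mu_w(\omega)}{\kappa(\omega)}+\|w\|^2\Bigr\},
\end{equation}
its residual $e_t=y_t-r_t^\top\bar w$, and
\[
v_n=\int(\kappa'-1)\,d\mu_{\bar w},\qquad
\tau_n^2=\lambda^2\int\frac{\kappa'}{\kappa^2}\,d\mu_{\bar w}.
\]
As in \cite{PBW}, we split a readout into a linear part $w^{\rm lin}$ and a
symmetric matrix $\Q(w)$ through
\[
r_t^\top w=X_t^\top w^{\rm lin}
+\{X_t^\top\Q(w)X_t-\E X_t^\top\Q(w)X_t\}/\sqrt2 .
\]

\begin{proposition}[Deterministic equivalent of the readout]\label{prop:readout}
Under (A1)--(A3), the error $\delta=\widehat w-\bar w$ satisfies
$\PP(\|\delta\|\le C)\to1$ for some constant $C$. For every bounded
deterministic sequence $a_n\in\mathbb R^p$,
\begin{equation}\label{eq:delta}
a_n^\top\delta\toP0,\qquad
\|\delta^{\rm lin}\|+\|\Q(\delta)\|_{\op}\toP0,\qquad
\delta^\top\Sigma\delta-v_n\toP0 .
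\end{equation}
Moreover $\widehat\tau_n^2-\tau_n^2\toP0$, and
\begin{equation}\label{eq:traces}
\frac{\tr(\Sigma A)}n\toP\frac{\bar\kappa}\lambda-1,\qquad
\frac{\tr(\Sigma A^2)}n\toP
\mathcal J:=\int\frac{\kappa-\lambda\kappa'}{\lambda^2}\,d\omega>0 .
\end{equation}
\end{proposition}

Appendix~\ref{app:readout} contains the proof. The fitted readout is not
consistent for $\bar w$, since $v_n$ is of order one. Its random part is,
however, diffuse and asymptotically orthogonal to every fixed direction.

\subsection{Interval Widths for Overlapping Windows}

Let $Z\sim N(0,1)$ be independent of $e_0$. Define $F_n$ and $q_n$ by
\[
F_n(q)=\PP\{|e_0+\sqrt{v_n}\,Z|\le q\},\qquad F_n(q_n)=1-\alpha .
\]

\begin{theorem}[Single-trajectory width comparison]\label{thm:main}
Under (A1)--(A3),
\[
W_B\toP2z\sigma\sqrt{\bar\kappa/\lambda},\qquad W_C-2q_n\toP0 ,
\]
and
\[
\PP(y_*\in C_B)-F_n\bigl(z\sigma\sqrt{\bar\kappa/\lambda}\bigr)\to0,\qquad
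\PP(y_*\in C_C)\to1-\alpha .
\]
If the Bayesian interval uses $\widehat\tau_n$ in place of $\sigma$, its width
is $2z\tau_n\sqrt{\bar\kappa/\lambda}+o_{\PP}(1)$ and its coverage is
$F_n(z\tau_n\sqrt{\bar\kappa/\lambda})+o(1)$.
\end{theorem}

The theorem is proved in Appendix~\ref{app:main}. For a fixed $\sigma$, the
limiting Bayesian width depends on the process only through $f$. The conformal
width also depends on the spectrum and the distribution of the residual $e_t$.
The shape of the residual law, which drives the fixed-dimensional comparison in
\cite{PBW}, therefore remains relevant in proportional dimension.

The centering in \eqref{eq:features} uses the unknown $c(h)$, but a fitted
intercept has the same effect. This corollary and the next two are proved in
Appendix~\ref{app:cor}.

\begin{corollary}[Raw monomials with an intercept]\label{cor:intercept}
Theorem~\ref{thm:main} is unchanged if the constants $c(\cdot)$ are omitted
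from \eqref{eq:features} in the fitted model and an unpenalized intercept, with
a flat prior, is added.
\end{corollary}

\subsection{When Overlap Changes the Limit}

Let $\kappa_0$ solve the frequency-averaged equation
$1=\lambda/\kappa_0+\gamma\iint g/(g+\kappa_0)\,d\theta\,d\omega$.

\begin{corollary}[Accuracy of the independent-window benchmark]\label{cor:overlap}
Assume (A1) and (A2). If all windows are replaced by independent copies with
the same marginal law, then $W_B\toP2z\sigma\sqrt{\kappa_0/\lambda}$. As
$\lambda\to\infty$,
\begin{equation}\label{eq:gap}
\bar\kappa-\kappa_0
=\frac{\gamma^2}{\lambda^2}\sum_{h\ne0}c(h)^2\,(c*c)(h)^2+O(\lambda^{-3}).
\end{equation}
If $c(h)=0$ for all $h\neq0$, then $\bar\kappa=\kappa_0$ for every $\lambda$.
Otherwise $\bar\kappa>\kappa_0$ for all large $\lambda$, and equality can hold
only at isolated points of $(0,\infty)$.
\end{corollary}

\subsection{Signal-Dependent Width Ordering}

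\begin{corollary}[Random-effects phase boundary]\label{cor:phase}
Assume (A1) and (A2). Let $w_0\sim N(0,s^2I_p/p)$, let the $u_t$ be i.i.d.\
$N(0,\sigma^2)$, and let $w_0$, $(u_t)$ and $(x_t)$ be independent. Then
\[
\frac{W_B^2}{4z^2}\toP\frac{\sigma^2\bar\kappa}{\lambda},\qquad
\frac{W_B^2-W_C^2}{4z^2}\toP
\frac{\lambda\mathcal J}{\gamma}\,(\sigma^2\gamma-s^2\lambda).
\]
\end{corollary}

Since $\mathcal J>0$, the ordering changes at $s^2\lambda=\sigma^2\gamma$
whatever the dynamics of the series. For $f\equiv1$ these are the isotropic
limits of \cite{PBW}.

\paragraph{Concentrated readouts.}
Let the $x_t$ be i.i.d.\ $N(0,1)$, let $\varsigma=1/\sqrt2$, and let $(u_t)$ be
as in Corollary~\ref{cor:phase}. Then $\Sigma=I$, $\kappa$ is constant, and
$\bar w=w_0/(1+\kappa)$. Take $r_t^\top w_0=s(x_t^2-1)/\sqrt2$ with $s>0$, the
non-diffuse example left outside the theory of \cite{PBW}. By
Theorem~\ref{thm:main}, $W_C/2$ converges to the $(1-\alpha)$ quantile of
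\[
\Bigl|\frac{\kappa s}{1+\kappa}\,\frac{x_0^2-1}{\sqrt2}
+\sqrt{\sigma^2+v}\,Z\Bigr|,\qquad
v=(\kappa'-1)\Bigl\{\sigma^2+\frac{\kappa^2s^2}{(1+\kappa)^2}\Bigr\}.
\]
As $\alpha\to0$ this quantile is of order $\log(1/\alpha)$, whereas $z$ is of
order $\sqrt{\log(1/\alpha)}$. For any $s,\sigma,\gamma,\lambda$, the Bayesian
interval is therefore asymptotically narrower, and undercovers, once $\alpha$
is small enough.

\paragraph{Limitations.}
Our limits come without rates, and $\Sigma$ is the covariance generated by the
series. We therefore do not recover the $n^{-1/4}$ finite-trace rate or the
arbitrary feature transformation that \cite{PBW} obtain for independent
windows. The series is scalar and has mean zero, the features have degree at
most two, and the penalty is fixed. Long memory and heavy tails are excluded,
and all coverage statements are marginal.

\section{Conclusion}\label{sec:conclusion}

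The Bayesian--conformal comparison for quadratic NGRC can be made on the
overlapping windows that are used in practice. Serial correlation turns the
effective ridge penalty into a function of frequency. This changes the Bayesian
width, and it changes the population regression that the fitted readout tracks.
The conformal width is a quantile of that regression's residual after Gaussian
smoothing, so no diffuseness assumption is needed. Convergence rates, higher
polynomial degrees, multivariate series, and data-driven penalties remain open.

\appendix
\section{Proofs and Technical Results}

Put $\psi_t=(r_t^\top,u_t)^\top$ and $b_0=(w_0^\top,1)^\top$. Let $\Psi$ have
rows $\psi_1^\top,\ldots,\psi_n^\top$, so that $y=\Psi b_0$. Let $\Pi$ and
$\Pi_1$ project onto the $p$ features and the $d$ linear features,
respectively. Objects of size $p$ are padded with zeros when needed. Each
coordinate of $\psi_t$ has one or two lags, and $u_t$ is given the single lag
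$0$. Constants $C$ do not depend on $n$, and we use $n\asymp d^2$ throughout.

\subsection{Standard Technical Tools}\label{app:tools}

\paragraph{Summable cumulants.}
Split $k$ time points at their largest gap $h$. The joint cumulant vanishes if
the two groups are made independent. By coupling and Cauchy--Schwarz, doing so
changes each mixed moment by $O(\beta(h)^{1/2})$. Up to translation there are
$O(h^{k-2})$ configurations with largest gap $h$. This proves the sufficient
condition stated after (A3).

\paragraph{Diagram formula.}
In a product of coordinates $\psi_t(a)$, call each factor a \emph{cell}. A cell
has one \emph{leg} for each lag $i$ of $a$, at \emph{position} $t-i$. A
\emph{diagram} is a partition of all legs into \emph{blocks}, each of which
meets at least two cells. The expectation of the product is the sum, over
diagrams, of the product of the cumulants of the blocks. This is the
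moment--cumulant formula \cite[Section~2.3]{Brillinger}, in which centering has
removed the blocks contained in one cell. A set of cells is \emph{closed} if
its legs form a union of blocks. If the cells are divided into groups and the
product over each group is centered, then by inclusion--exclusion exactly the
diagrams with no closed group remain.

Fix the types of the cells, the diagram, and the \emph{offsets} between the
positions within each block. The product of cumulants is then a constant, and
by (A1) these constants are absolutely summable over the offsets. It therefore
suffices to prove bounds that are uniform in the offsets. We write $\doteq$ for
equality up to a fixed additive constant, so legs in the same block have
positions related by $\doteq$.

A \emph{lag link} between two tuples of lags is a set of equations
$i\doteq i'$, each between a lag of one tuple and a lag of the other, in which
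every lag of both tuples occurs. Each tuple then determines the other, and two
successive lag links imply a lag link.

\paragraph{Spectral calculus.}
Let $\Gamma_h=\E\psi_h\psi_0^\top=\int e^{2\pi\mathrm ih\omega}d\boldsymbol\mu$,
where $\boldsymbol\mu$ is the positive semidefinite spectral measure of
$(\psi_t)$. Put $\Gamma[\phi]=\int\phi\,d\boldsymbol\mu$. By the diagram
formula, $\Gamma_0$ is dominated entrywise by a summable mixture of indicator
matrices of lag links. Each of these has at most one nonzero entry in every row
and column. Hence $\|\Gamma_0\|_{\op}\le C$ and
$\|\Gamma[\phi]\|_{\op}\le C\|\phi\|_\infty$. The matrix $\Gamma[\phi]$ is
symmetric if $\phi$ is even, and its Hermitian part is positive semidefinite if
$\operatorname{Re}\phi\ge0$.

\paragraph{Marchenko--Pastur equation.}
For a compactly supported law $\nu$ on $[0,\infty)$, there is a law $\rho$ on
$[0,\infty)$ such that $\mm(\lambda)=\int(x+\lambda)^{-1}d\rho(x)$ satisfies
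$1/\mm=\lambda+\gamma\int x(1+\mm x)^{-1}d\nu(x)$ \cite{MP,SB}. Apply this to
the law of $g(\omega,\cdot)$. It shows that $\mm=1/\kappa$ extends analytically
to $\operatorname{Re}\lambda>0$, where
\begin{equation}\label{eq:halfplane}
\operatorname{Re}\mm>0,\qquad |\mm|\le1/\operatorname{Re}\lambda,\qquad
|\kappa-\lambda|\le\gamma\|f\|_\infty^2 .
\end{equation}

\paragraph{Analytic continuation.}
Let $\Delta_n$ be analytic on $\operatorname{Re}\lambda>0$, with values in
Banach spaces that may depend on $n$, and locally bounded uniformly in $n$. If
$\|\Delta_n\|\to0$ on a real half-line, then $\|\Delta_n\|\to0$ and
$\|\Delta_n'\|\to0$ at every point. To see this, compose with norming
functionals at that point and apply Vitali's theorem.

\paragraph{Products of arrays.}
If every summation index occurs in at least two of the arrays $U_1,\ldots,U_k$,
then
\begin{equation}\label{eq:CS}
\sum\prod_j|U_j|\le\prod_j\|U_j\|_2 .
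\end{equation}
This follows by applying Cauchy--Schwarz to one index at a time.

\subsection{A Counting Lemma for Overlapping Windows}\label{app:count}

A \emph{chain} is a sequence of an even number of cells. Each cell $I$ has a
time variable $t_I\in\{1,\ldots,n\}$ and one or two lag variables in
$\{0,\ldots,d-1\}$. Cells $2j-1$ and $2j$ are joined by a \emph{time link}
$t_I\doteq t_{I'}$, and cells $2j$ and $2j+1$ by a lag link. The first and last
cells are lag-linked to two further tuples of lags, called the \emph{ends}. In
an empty chain the ends are lag-linked to each other.

A \emph{system} consists of chains with $2k$ cells in total, a diagram on all
their legs, and the equations given by the links and blocks. We need three
layouts: one chain, two chains, and a \emph{star} of four chains. In a star,
each chain has an inner end, and the four inner ends are
\[
(i_{41},i_{12}),\quad(i_{12},i_{23}),\quad(i_{23},i_{34}),\quad(i_{34},i_{41}).
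\]
All other ends, in any layout, are \emph{outer}. Each outer end $a_o$ carries a
nonnegative weight $b_o(a_o)$ with $\|b_o\|_2\le1$. The value of the system is
\[
\mathcal V=n^{-k}\sum_{\text{solutions}}\ \prod_ob_o(a_o).
\]
A diagram on one chain is \emph{planar} if its minimal nonempty closed sets of
cells form a noncrossing pairing.

\begin{lemma}\label{lem:count}
For one chain, $\mathcal V\le C_k$. Moreover $\mathcal V\le C_kd^{-1/2}$ in
each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item one chain with a nonplanar diagram;
\item two chains joined by a block;
\item a star in which no chain is closed and some block joins an odd-numbered
chain to an even-numbered chain.
\end{enumerate}
The bounds are uniform in the weights and in the additive constants.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.}
Suppose that neighboring cells $I,I'$ of a chain form a closed set. If they are
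time-linked, their blocks give a lag link between them. Delete both cells and
join their neighbors by the resulting composite lag link. A solution of the
smaller system extends in at most $n$ ways.

Suppose instead that they are lag-linked. For each lag $i$ of $I$, the blocks
give a lag $i'$ of $I'$ with $t_I-i\doteq t_{I'}-i'$, and the link gives a lag
$\pi(i)$ of $I$ with $i'\doteq\pi(i)$. Thus $t_I-t_{I'}\doteq i-\pi(i)$.
Averaging over a cycle of the map $\pi$ yields $t_I\doteq t_{I'}$. Delete both
cells and join their neighbors by a time link. A solution extends in at most
$d^2$ ways.

In both cases $\mathcal V$ is at most $C$ times the value of the smaller
system. A single chain that can be emptied in this way is planar. The
hypotheses of (b) and (c) are preserved, and they keep every chain nonempty. We
may thus assume that no two neighboring cells form a closed set.

\emph{Step 2: two scans.}
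Orient the chains and list all cells in an order compatible with the
orientations. For a star we use, until Step 6, the four orders that traverse
chains 1 and 3 inward, one after the other, and then chains 2 and 4 outward,
one after the other. Let $N_+$ be the largest number of solutions with
prescribed starting outer ends, and $N_-$ the largest number with prescribed
finishing outer ends. By Cauchy--Schwarz,
\[
\mathcal V\le n^{-k}(N_+N_-)^{1/2}.
\]
We bound $N_+$ by choosing the variables cell by cell along the list, and $N_-$
by doing so along the reversed list. When a cell is reached, a link has already
determined either its lags or its time. We say that the cell is entered through
its lags or through its time, and the two scans enter it in opposite ways.

Once a block has been seen, the positions of all its legs are known. A cell
entered through its lags therefore costs $n$ choices if none of its blocks has
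been seen, and one choice otherwise. A cell entered through its time costs at
most $d^\nu$ choices, where $\nu\le2$ is the number of its unseen blocks. At a
given cell, a block that is unseen in one scan has been seen in the other. The
product of the two costs of a cell is thus at most $\max(n,d^2)$, which gives
$\mathcal V\le C_k$.

Say that an order \emph{saves} if, for some cell, the product of the two costs
can be bounded by $d$. In that case $\mathcal V\le C_kd^{-1/2}$. It remains to
find a saving order in each of (a)--(c).

\emph{Step 3: orders that do not save.}
Call a cell \emph{opening} if none of its blocks meets an earlier cell, and
\emph{closing} if none meets a later cell. No cell is both. An order that does
not save has the following two properties.
\begin{enumerate}[label=(P\arabic*)]
\item Every cell is opening or closing, so every block meets exactly two cells.
In the forward scan, every opening cell entered through its time, and every
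closing cell entered through its lags, has two legs in different blocks.
\item No opening cell $I$ is immediately followed, both in its chain and in the
list, by a closing cell $I'$.
\end{enumerate}
Property (P1) is read off from the costs in Step 2. To prove (P2), consider
such a pair. It is not closed, by Step 1.

Suppose it is time-linked. Either a block of $I'$ meets a cell before $I$, or a
block of $I$ meets a cell after $I'$. In the first case $t_I$ is confined to
$d$ values in the forward scan, while $I$ has backward cost one, so the order
saves. The second case is symmetric.

Suppose it is lag-linked. By (P1), each of the two cells has two blocks. Since
the pair is not closed, some block of $I'$ meets a cell before $I$. Let $i,j$
be the lags of $I$. The backward cost of $I$ is one. It thus suffices to find a
nontrivial linear equation for $(i,j)$ whose right side is known when the
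forward scan reaches $I$. If the link is not a matching of the lags, it implies
$i\doteq j$. Otherwise the legs of $I'$ are at $t_{I'}-i$ and $t_{I'}-j$, up to
constants. One of these positions, say the first, is known. The second is
known, or is $\doteq t_I-i$, or is $\doteq t_I-j$. Since $t_I$ is known,
subtraction determines $j-i$, $j-2i$, or $i$, respectively. This proves (P2).

\emph{Step 4: cases (a) and (b).}
The first cell of any list is opening and the last is closing. For one nonempty
chain this contradicts (P1) and (P2), which proves (a).

For (b), suppose that no order saves. List chain 1 before chain 2. By (P2), all
cells of chain 1 are opening and all cells of chain 2 are closing. Hence every
block joins one cell of each chain. Now list the first cell $I$ of chain 1,
then chain 2 in either direction, and then the rest of chain 1. A cell of
chain 2 is closing if it shares a block with $I$, and opening otherwise. At
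least one is closing. By (P2) for both directions, all are closing, so every
block meets $I$. This is impossible for a block of the second cell of chain 1.

\emph{Step 5: the center of a star.}
For (c), suppose that none of the four orders of Step 2 saves. The chain listed
first has only opening cells, and the chain listed last has only closing cells.
Hence no block lies within a single chain. Call a chain \emph{active} if it
shares a block with a chain of the other parity. Let $E_\ell$ be the innermost
cell of chain $\ell$.

Let $\ell$ be odd and $\ell'$ even, both active. List them second and third,
respectively. By (P2), $E_\ell$ is opening and $E_{\ell'}$ is closing. Thus all
blocks of $E_\ell$ meet even chains, and all blocks of $E_{\ell'}$ meet odd
chains. By (P1), both cells have two legs in different blocks. Their links to
the inner ends are matchings, since otherwise the two lags of one of them would
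be related by $\doteq$ and the order would save.

Up to constants, we may therefore write their lags as $(i,j)$ and $(i,l)$.
Here $l$ belongs to the inner end of the chain listed first, so it is known
before $E_\ell$. Each of the positions $t_{E_{\ell'}}-i$ and $t_{E_{\ell'}}-l$
is either known before $E_\ell$ or is $\doteq$ a position of $E_\ell$. So they
equal known quantities minus $U$ and minus $U'$, respectively, for some
$U,U'\in\{0,i,j\}$. Subtraction shows that $i-U+U'$ is known. This restricts
$(i,j)$, and the order saves, unless $U=i$ and $U'=0$. Hence the two legs with
lag $i$ lie in the same block, and
\begin{equation}\label{eq:sametime}
t_{E_\ell}\doteq t_{E_{\ell'}}
\qquad\text{for all active odd $\ell$ and active even $\ell'$.}
\end{equation}

\emph{Step 6: a different orientation.}
By the hypothesis of (c) and symmetry, we may assume that chains 1 and 2 are
active. List chains 4 and 1 inward, followed by chains 2 and 3 outward. Every
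cell other than $E_1$ and $E_2$ is entered as in Step 2.

In the forward scan, $E_1$ has only the unknown $i_{12}$. By
\eqref{eq:sametime}, $E_2$ has only the unknown $i_{23}$. In the backward scan,
$E_2$ has only the unknown $i_{12}$, and $E_1$ has only the unknown $i_{41}$.
Both cost products are at most $d^2$, so one saving again suffices.

If chain 3 is inactive, the blocks of $E_2$ meet chain 1. Then $i_{23}$ is
determined in the forward scan, and the order saves. If chain 4 is inactive,
$i_{41}$ is likewise determined in the backward scan.

Finally, let all four chains be active, and let $E_1'$ be the cell time-linked
to $E_1$. Choose a block of $E_1'$. It meets exactly one other chain. After
exchanging the names of chains 2 and 4 if necessary, that chain is 2 or 3. The
backward cost of $E_1'$ is then at most $d$. Its forward cost is one, because
it is entered through its lags and $t_{E_1'}\doteq t_{E_4}$ by
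\eqref{eq:sametime}. The order saves.
\end{proof}

\subsection{Limits of the Matrix Moments}\label{app:moments}

Let $D$ be either $\Sigma$ or $\Pi_1$. Set $g_\epsilon=g+\epsilon g^2$ in the
first case and $g_\epsilon=g$ in the second. Define
\[
\Lambda=\Pi+\epsilon D,\qquad K=\frac{\Psi\Lambda\Psi^\top}{n},\qquad
T_k=\frac{\Psi^\top K^k\Psi}{n}.
\]
Let $L$ be a large constant. For complex $|\lambda|\ge L$ and $|\epsilon|\le1$,
the contraction principle gives a unique solution with
$|\mm_\epsilon|\le2/|\lambda|$ of
\begin{equation}\label{eq:meps}
\mm_\epsilon(\omega)=\Bigl\{\lambda+\gamma\int
\frac{g_\epsilon}{1+\mm_\epsilon g_\epsilon}\,d\theta\Bigr\}^{-1}.
\end{equation}
It is analytic in $(1/\lambda,\epsilon)$ and even in $\omega$, and
$\mm_0=1/\kappa$. Define deterministic matrices by
\begin{equation}\label{eq:Tcirc}
T^\circ=(I+\Gamma[\mm_\epsilon]\Lambda)^{-1}\Gamma[\mm_\epsilon]
=\sum_{k\ge0}(-1)^k\lambda^{-k-1}T_k^\circ .
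\end{equation}
At $\epsilon=0$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\|T_k^\circ\|_{\op}+\|\partial_\epsilon T_k^\circ\|_{\op}\le CL^k
\quad\text{uniformly in $n$ and $k$.}
\end{equation}

\begin{lemma}\label{lem:moments}
Fix $k\ge0$.
\begin{enumerate}[label=(\alph*)]
\item For each $\epsilon\in[-1,1]$, $\E|b^\top(T_k-T_k^\circ)b'|^2\to0$
uniformly over unit vectors $b,b'$. The same holds for the
$\epsilon$-derivatives at $0$.
\item $n^{-1}\tr(\Sigma S^k)$ converges in $L^2$ to the coefficient of
$(-\lambda)^{-k}$ in $\bar\kappa-\lambda$.
\item The vector $w^{(k)}=S^kR^\top y/n$ satisfies
$\E\|\Q(w^{(k)}-\E w^{(k)})\|_{\op}^4\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: only planar diagrams contribute.}
The matrix $\Lambda$ is dominated by a summable mixture of lag links. Expanding
$b^\top T_kb'$ therefore gives chains of $2k+2$ cells, with weights $|b|$ and
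$|b'|$. Let $\bar T_k$ be the contribution of the planar diagrams to $\E T_k$.
Lemma~\ref{lem:count}(a) bounds the rest of the mean, and
Lemma~\ref{lem:count}(b) bounds the variance. Thus
\begin{equation}\label{eq:planar}
\|\E T_k\|_{\op}\le C_k,\qquad
\E|b^\top(T_k-\bar T_k)b'|^2\le C_kd^{-1/2}.
\end{equation}

\emph{Step 2: proof of (c).}
Take $\epsilon=0$. Then $w^{(k)}=\Pi T_kb_0$ and
$\|w^{(k)}\|^2=b_0^\top T_{2k+1}b_0$. By \eqref{eq:planar}, the covariance
matrix $V$ of $w^{(k)}$ has bounded trace and $\|V\|_{\op}\to0$. With
$B=\Q(w^{(k)}-\E w^{(k)})$,
\[
\E\|B\|_{\op}^4\le\E\tr B^4
=\sum\E\,B_{i_{41}i_{12}}B_{i_{12}i_{23}}B_{i_{23}i_{34}}B_{i_{34}i_{41}} .
\]
This expands into stars with no closed chain. The diagrams with no block
between an odd and an even chain sum to
\[
\sum\E[B_{i_{41}i_{12}}B_{i_{23}i_{34}}]\;\E[B_{i_{12}i_{23}}B_{i_{34}i_{41}}]
\le C\|V\|_F^2\le C\|V\|_{\op}\tr V\to0 .
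\]
The other diagrams contribute $O(d^{-1/2})$ by Lemma~\ref{lem:count}(c).

\emph{Step 3: the planar recursion.}
The matrix $\bar T_k$ is the sum over noncrossing pairings of the factors
$\Psi$ and $\Psi^\top$ in $T_k$, with each pair replaced by its covariance. Let
$\bar K_k$ be the corresponding sum for $K^k$, with $\bar K_0=I$. Put
\[
G_j=\tfrac1n\E\Psi^\top\bar K_j\Psi,\qquad
N_j=\tfrac1n\E\Psi M_j\Psi^\top,\qquad
M_0=\Lambda,\quad M_j=\Lambda\bar T_{j-1}\Lambda\ \ (j\ge1).
\]
Splitting according to the partner of the first factor gives
\[
\bar T_k=G_k+\sum_{j<k}G_j\Lambda\bar T_{k-j-1},\qquad
\bar K_k=\sum_{j<k}N_j\bar K_{k-j-1}\ \ (k\ge1).
\]
Let $\mathsf T,\mathsf K,\mathsf G$ be the formal series in which
$\bar T_k,\bar K_k,G_k$ multiply $(-1)^k\lambda^{-k-1}$. Let
$\mathsf N=\sum_k(-\lambda)^{-k}N_k$. The recursion reads
\begin{equation}\label{eq:formal}
\begin{gathered}
\mathsf T=(I+\mathsf G\Lambda)^{-1}\mathsf G,\qquad
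\mathsf G=\tfrac1n\E\Psi^\top\mathsf K\Psi,\\
\mathsf K=(\lambda+\mathsf N)^{-1},\qquad
\mathsf N=\tfrac1n\E\Psi\Lambda(I+\mathsf G\Lambda)^{-1}\Psi^\top .
\end{gathered}
\end{equation}

\emph{Step 4: two Toeplitz limits.}
The Toeplitz matrix with symbol $\phi=\sum_h\phi_he^{2\pi\mathrm ih\omega}$ has
entries $\phi_{t-t'}$. Convergence of symbols will mean $\ell^1$ convergence of
their coefficients. Suppose $\phi_n^l\to\phi^l$ for $l=1,\ldots,j$. We claim:
\begin{enumerate}[label=(\roman*)]
\item If $U$ is the product of the $n\times n$ Toeplitz matrices with symbols
$\phi_n^l$, then $n^{-1}\E\Psi^\top U\Psi=\Gamma[\phi_n]$ with
$\phi_n\to\prod_l\phi^l$.
\item The matrix
$n^{-1}\E\Psi\Lambda\Gamma[\phi_n^1]\Lambda\cdots\Gamma[\phi_n^j]\Lambda\Psi^\top$
is Toeplitz, with a symbol that converges to
$\gamma\prod_l\phi^l\int g_\epsilon^{j+1}d\theta$.
\end{enumerate}
For (i), take $\phi_{n,h}=n^{-1}\sum_{t-t'=h}U_{tt'}$. This is the convolution
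of the coefficient sequences, with each term multiplied by a boundary factor in
$[0,1]$ that tends to one. Dominated convergence applies.

For (ii), consider
\[
J_n=n^{-1}\tr(\Pi\Gamma_{h_1}\Pi\cdots\Gamma_{h_j}\Pi\Gamma_{-h}),\qquad
\Delta=h_1+\cdots+h_j-h .
\]
We show that there is a summable sequence $\varrho_j$, independent of $n$, such
that
\begin{equation}\label{eq:szego}
|J_n|\le\varrho_j(\Delta),\qquad
J_n\to\gamma\iint g^{j+1}e^{2\pi\mathrm i\Delta\omega}\,d\theta\,d\omega .
\end{equation}
Expand each factor $\Gamma$ by the diagram formula and fix the offsets.
Consecutive indices of the trace are then lag-linked, with shifts
$h_1,\ldots,h_j,-h$. Any one index determines all the others, so there are at
most $d^2$ solutions. Going once around the trace gives $i\doteq\pi(i)+\Delta$
for a map $\pi$ on the lags of the first index. Averaging over a cycle of $\pi$
shows that the diagrams and offsets determine $\Delta$. This proves the bound.

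If some index is linear, or has two lags with a prescribed difference, there
are at most $d$ solutions. The limit is therefore unaffected by the linear
features, by the value of $\varsigma$, and by cumulants of order above two. So
we may let $\Gamma_h$ act on symmetric $d\times d$ matrices as
$B\mapsto C_hBC_h^\top$, where $C_h=\E X_hX_0^\top$. The trace becomes
\[
\tfrac12\{(\tr P)^2+\tr P^2\},\qquad P=C_{h_1}\cdots C_{h_j}C_{-h}.
\]
Here $\tr P^2=O(d)$, and $d^{-1}\tr P\to\int f^{j+1}e^{2\pi\mathrm
i\Delta\theta}d\theta$ by the argument for (i). Since $d^2/(2n)\to\gamma$, this
proves \eqref{eq:szego}.

The $(t,t')$ entry in (ii) is a sum of such traces, with $h=t-t'$, weighted by
the coefficients of the $\phi_n^l$. A factor $\Sigma=\Pi\Gamma_0\Pi$ in
$\Lambda$ adds one power of $g$. A factor $\Pi_1$ forces a linear index and
makes the limit zero. Dominated convergence now proves (ii).

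\emph{Step 5: proof of (a) and (b).}
Apply (i) and (ii) inductively to the recursion. Each $G_k$ equals
$\Gamma[\phi_n]$ for a convergent sequence $\phi_n$, and each $N_k$ is Toeplitz
with a convergent symbol. By \eqref{eq:formal}, the limiting symbol of
$\mathsf G$ solves \eqref{eq:meps} as a formal series. That solution is unique,
so it is the expansion of $\mm_\epsilon$. Hence
$\|\bar T_k-T_k^\circ\|_{\op}\to0$, and \eqref{eq:planar} gives the first claim
of (a). Both $T_k$ and $T_k^\circ$ are polynomials in $\epsilon$ of bounded
degree, so interpolation gives the claim for derivatives.

At $\epsilon=0$, the limiting symbol of $\mathsf N$ is $\kappa-\lambda$. For
$k\ge1$, $n^{-1}\tr(\Sigma S^k)=n^{-1}\tr(\Sigma T_{k-1})$ is a bounded
multiple of an average of bilinear forms. By \eqref{eq:planar}, it differs by
$o(1)$ in $L^2$ from $n^{-1}\tr(\Sigma\bar T_{k-1})$, which is the diagonal
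entry of $N_k$. For $k=0$ it equals that entry. The diagonal entry of a
Toeplitz matrix is the integral of its symbol, which proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:readout}}\label{app:readout}

\begin{proof}
All quantities and derivatives are evaluated at $\epsilon=0$. Write
$\mm=1/\kappa$. The normal equation of \eqref{eq:wbar} is
\begin{equation}\label{eq:normal}
\bar w=\Pi\Gamma[\mm](b_0-\bar w),
\end{equation}
so $\bar w=\Pi T^\circ b_0$. Differentiating \eqref{eq:Tcirc} gives
\begin{align*}
\partial_\epsilon(b_0^\top T^\circ b_0)
&=(b_0-\bar w)^\top\Gamma[\partial_\epsilon\mm_\epsilon](b_0-\bar w)
-\bar w^\top D\bar w,\\
\partial_\lambda(b_0^\top T^\circ b_0)
&=(b_0-\bar w)^\top\Gamma[\partial_\lambda\mm](b_0-\bar w)
=-\tau_n^2/\lambda^2 .
\end{align*}
By \eqref{eq:meps} and \eqref{eq:chi}, $-\partial_\epsilon\mm_\epsilon$ equals
$\chi/(1-\chi)=\kappa'-1$ if $D=\Sigma$, and $0$ if $D=\Pi_1$. Setting
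$v^D=v_n$ and $v^D=0$ in these two cases, we have
\begin{equation}\label{eq:deriv}
-\partial_\epsilon(b_0^\top T^\circ b_0)=\bar w^\top D\bar w+v^D .
\end{equation}

\emph{Large penalties.}
Let $\lambda>L$ be real, and put $\mathcal E=y^\top(\lambda+K)^{-1}y/n$. Since
$S$ and $K$ are positive semidefinite,
\begin{align*}
\Bigl\|\widehat w-\sum_{k<N}(-1)^k\lambda^{-k-1}w^{(k)}\Bigr\|^2
&\le\lambda^{-2N-2}\,b_0^\top T_{2N+1}b_0,\\
\Bigl|\mathcal E-\sum_{k<N}(-1)^k\lambda^{-k-1}b_0^\top T_kb_0\Bigr|
&\le\lambda^{-N-1}\,b_0^\top T_Nb_0,\\
\frac1n\Bigl|\lambda\tr(\Sigma A)-\sum_{k<N}(-\lambda)^{-k}\tr(\Sigma S^k)\Bigr|
&\le\lambda^{-N}\,\frac{\tr(\Sigma T_{N-1})}{n}.
\end{align*}
By Lemma~\ref{lem:moments}(a) and \eqref{eq:cauchy}, the expectations of the
right sides vanish as $n\to\infty$ and then $N\to\infty$. Also,
\[
\partial_\epsilon(b_0^\top T_kb_0)=\sum_{j+l=k-1}w^{(j)\top}Dw^{(l)},\qquad
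\limsup_n\E|w^{(j)\top}Dw^{(l)}|\le CL^{j+l}.
\]
We may therefore apply Lemma~\ref{lem:moments} term by term, also to
$\widehat w^\top D\widehat w$. With \eqref{eq:deriv}, it shows that each of
\begin{equation}\label{eq:list}
\begin{gathered}
a_n^\top\delta,\qquad \Q(\delta),\qquad
\widehat w^\top D\widehat w-\bar w^\top D\bar w-v^D,\\
\mathcal E-b_0^\top T^\circ b_0,\qquad
n^{-1}\tr(\Sigma A)-\bar\kappa/\lambda+1
\end{gathered}
\end{equation}
tends to zero in $L^1$, the second in operator norm.

\emph{All penalties.}
On $\operatorname{Re}\lambda>0$ we have
\[
\|A\|_{\op}\le\frac1{\operatorname{Re}\lambda},\qquad
|\mathcal E|\le\frac{\|y\|^2}{n\operatorname{Re}\lambda},\qquad
\|\widehat w\|^2\le\frac{\|y\|^2}{4n\operatorname{Re}\lambda}.
\]
By \eqref{eq:halfplane}, the Hermitian part of $I+\Pi\Gamma[\mm]\Pi$ is at
least $I$. The block triangular matrix $I+\Gamma[\mm]\Pi$ thus has a locally
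bounded inverse. Hence $T^\circ$, $\bar w$ and
$v_n=(b_0-\bar w)^\top\Gamma[\kappa'-1](b_0-\bar w)$ extend analytically, with
local bounds that are uniform in $n$. By analytic continuation, the quantities
in \eqref{eq:list} and their $\lambda$-derivatives tend to zero in $L^1$ for
every $\lambda>0$.

Now $\delta^\top D\delta=\widehat w^\top D\widehat w-\bar w^\top D\bar w
-2(D\bar w)^\top\delta$. The two choices of $D$ give \eqref{eq:delta}. The
identities $\widehat\tau_n^2=-\lambda^2\partial_\lambda\mathcal E$ and
$A^2=-\partial_\lambda A$ give the remaining limits, and $\mathcal J>0$ by
\eqref{eq:chi}. Finally, $\|y\|^2/n=b_0^\top T_0b_0$ concentrates around its
bounded mean by \eqref{eq:planar}. This gives $\PP(\|\delta\|\le C)\to1$.
\end{proof}

\subsection{The Law of a New Residual}\label{app:residual}

\begin{lemma}\label{lem:quad}
For every deterministic $p\times p$ matrix $B$,
$\operatorname{Var}(r_0^\top Br_0)\le Cd\|B\|_F^2$.
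\end{lemma}

\begin{proof}
The variance expands into diagrams in which some block joins the two copies of
$B$. With the offsets fixed, each block carries one summation index. A copy has
at most four legs, and at least one of them lies in a shared block. It
therefore has at most one block of its own. Summing over the index of that
block leaves an array in the shared indices with $\ell^2$ norm at most
$\sqrt d\,\|B\|_F$. Cauchy--Schwarz finishes the proof.
\end{proof}

Call a bounded deterministic sequence $a\in\mathbb R^p$ \emph{diffuse} if
$\|a^{\rm lin}\|_\infty+\|\Q(a)\|_{\op}\to0$. The next lemma is a dependent
version of the classical central limit theorem for quadratic forms
\cite{deJong}. For Gaussian windows, compare the normal approximation in
\cite{PBW}.

\begin{lemma}\label{lem:clt}
Let $Y=(a_1^\top r_0,\ldots,a_J^\top r_0)$, where each $a_j$ is diffuse. Let
$\xi$ consist of $u_0$ and $N$ coordinates of $X_0$, whose lags may depend on
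$n$. Then $(\xi,Y)$ is tight. In every subsequential limit, $Y$ is centered
Gaussian with the limiting covariance and is independent of $\xi$.
\end{lemma}

\begin{proof}
Second moments are bounded, which gives tightness. Let $\eta\to0$ bound all the
norms $\|a_j^{\rm lin}\|_\infty$ and $\|\Q(a_j)\|_{\op}$. A joint cumulant of
$Y$ of order at least three is a sum over connected diagrams. With the offsets
fixed, each block carries one index and each cell becomes an array of bounded
$\ell^2$ norm. The array is either a vector with entries at most $\eta$ in
modulus, or a matrix with operator norm at most $\eta$.

Take two cells that share an index. Multiply their arrays and sum over the
indices that occur in no other cell. The resulting array has $\ell^2$ norm at
most $C\eta$. Indeed, if some shared index is not summed, fix its value. The
corresponding slice of the first array has norm at most $\eta$, and
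Cauchy--Schwarz applies. If all shared indices are summed, connectedness leaves
an unshared index. The result is then a matrix--vector or matrix--matrix
product, and the operator norm bound applies. By \eqref{eq:CS}, the cumulant is
$O(\eta)$. So all limits of $Y$ are Gaussian, and the moments converge.

For independence, fix $h$. Delete from $Y$ every term that involves a time
within distance $h$ of a time used by $\xi$. Each row of $\Q(a_j)$ has norm at
most $\eta$, so this changes $Y$ by $o(1)$ in $L^2$. The times used by $\xi$
and those used by the modified $Y$ lie in $O(N+1)$ alternating intervals,
separated by gaps of at least $h$. Their joint law is thus within
$O\{(N+1)\beta(h)\}$ of a product law in total variation. Let $n\to\infty$ and
then $h\to\infty$.
\end{proof}

\begin{lemma}\label{lem:law}
Let $b\in\mathbb R^{p+1}$ and $v_n\ge0$ be bounded and deterministic. Let
$\delta$ be independent of $\psi_0$, satisfy \eqref{eq:delta}, and satisfy
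$\PP(\|\delta\|\le C)\to1$. Then the bounded Lipschitz distance between the
conditional law of $b^\top\psi_0-\delta^\top r_0$ given $\delta$ and the law of
$b^\top\psi_0+\sqrt{v_n}Z$ tends to zero in probability.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and an arbitrary subsequence. Along a further subsequence, any
bounded sequence in $\ell^2$ splits by coordinates into three parts: one with a
bounded number of nonzero entries, one of norm below any prescribed positive
constant, and one whose largest entry tends to zero. To see this, sort the
entries by modulus and arrange that each sorted entry converges. Then cut at a
large fixed rank, and again at a rank that tends to infinity slowly.

Apply this splitting to the eigenvalues of $\Q(b)$. Then apply it to the
finitely many retained eigenvectors and to $b^{\rm lin}$. Since
$\|\Gamma_0\|_{\op}\le C$, we obtain
\[
\|b^\top\psi_0-P_n(\xi,Y)\|_{L^2}\le\eta ,
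\]
where $\xi$ and $Y=(a_j^\top r_0)_{j\le J}$ are as in Lemma~\ref{lem:clt}, and
the $P_n$ are polynomials of degree at most two with bounded coefficients.

The $a_j$ are deterministic, so $a_j^\top\Sigma\delta\toP0$. Pass to a
subsequence along which these limits and the last two limits in
\eqref{eq:delta} hold almost surely, and along which $\|\delta\|\le C$
eventually. Fix such a realization. Then $\delta$ is diffuse, so
Lemma~\ref{lem:clt} applies to $(\xi,Y,\delta^\top r_0)$. In every limit, the
last coordinate is Gaussian with variance $\lim v_n$ and is uncorrelated with
$Y$. It is therefore independent of $(\xi,Y)$. By continuous mapping, the
distance in the statement has limit superior at most $2\eta$. Since $\eta$ and
the initial subsequence were arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By \eqref{eq:normal} and Cauchy--Schwarz, $\|\bar w\|\le C\|e_0\|_{L^2}$, so
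$\E y_0^2\le C\E e_0^2$. The function $\kappa'-1$ is continuous and positive.
By (A3), $v_n$ is therefore bounded away from zero and infinity for large $n$.
Also $\E e_0^2$ is bounded. It follows that $q_n$ is bounded, and that the
densities of the $F_n$ are uniformly bounded above, and uniformly bounded away
from zero on bounded subsets of $(0,\infty)$.

Discard the first $2d$ calibration scores. This changes their empirical
distribution function by at most $2d/m\to0$. The fitting data depend on times
up to $n$. The remaining calibration rows and the test row depend on times
after $n+d$. At a total variation cost of $\beta(d)\to0$, we may assume that
these two collections are independent. The windows within each collection still
overlap.

Given the fitting data, Lemma~\ref{lem:quad} shows that $r_*^\top Ar_*/n$ has
variance $O(1/d)$ around $\tr(\Sigma A)/n$. The limit of $W_B$ follows from
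\eqref{eq:traces}.

Each later residual equals $e_t-r_t^\top\delta$. Let $\widetilde F_n$ be the
distribution function of its absolute value given the fitting data. Apply
Proposition~\ref{prop:readout} and Lemma~\ref{lem:law} with $b=b_0-\bar w$.
Together with the density bound, they give
\begin{equation}\label{eq:kolm}
\sup_q|\widetilde F_n(q)-F_n(q)|\toP0 .
\end{equation}
For each $q$, the indicators that two scores are at most $q$ have conditional
covariance at most $\beta(d)$ when their origins are at least $2d$ apart. The
empirical distribution function at $q$ thus has conditional variance
$O\{d/m+\beta(d)\}$, uniformly in $q$. Evaluate it at $q_n\pm\eta$ for small
$\eta>0$. By \eqref{eq:kolm} and the lower density bound, $W_C/2-q_n\toP0$.

Both half-widths are within $o_{\PP}(1)$ of deterministic numbers. The coverage
statements follow from \eqref{eq:kolm} and the uniform Lipschitz continuity of
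$F_n$. The same argument applies to the estimated scale, because
$\widehat\tau_n^2-\tau_n^2\toP0$.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:intercept}]
With an unpenalized intercept, adding constants to the features changes neither
interval. We may therefore keep the centered features. Let $K=RR^\top/n$ and
$\bar r=R^\top\mathbf 1/n$. The fitted intercept is
\[
\widehat\mu=\frac{\mathbf 1^\top(\lambda+K)^{-1}y/n}
{\mathbf 1^\top(\lambda+K)^{-1}\mathbf 1/n}.
\]
By Jensen's inequality, the denominator is at least
$(\lambda+\|\bar r\|^2)^{-1}$. By \eqref{eq:szego} with $j=0$,
$\E\|\bar r\|^2\le C$.

Next, $\E(\mathbf 1^\top K^ky/n)^2$ expands into single chains whose two middle
cells have no legs. Run the proof of Lemma~\ref{lem:count}, deleting only pairs
of cells that have legs. Each half keeps an odd number of such cells, and each
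middle cell has cost product $n$. If the order does not save, (P2) makes every
cell with legs in the first half opening. The last of these then shares a block
with the second half. In the backward scan, this confines the time of the
adjacent middle cell to $d$ values, which is a saving. Hence
$\mathbf 1^\top K^ky/n\to0$ in $L^2$.

The Neumann series of the numerator has remainder at most
$\lambda^{-N-1}(b_0^\top T_{2N}b_0)^{1/2}$. As in Appendix~\ref{app:readout},
the numerator tends to zero for large $\lambda$, and then for all $\lambda>0$.
Thus $\widehat\mu\toP0$.

The intercept changes the readout by $\widehat\mu A\bar r$, which has norm at
most $|\widehat\mu|/(2\sqrt\lambda)$. It changes $\widehat\tau_n$ by at most
$|\widehat\mu|$. So \eqref{eq:kolm} still holds. The posterior leverage becomes
\[
\tfrac1n+\tfrac1n(r_*-\bar r)^\top
(S-\bar r\bar r^\top+\lambda I)^{-1}(r_*-\bar r).
\]
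This inverse has norm at most $1/\lambda$ and differs from $A$ by a matrix of
rank at most one. By Lemma~\ref{lem:quad}, the leverage is again
$\tr(\Sigma A)/n+o_{\PP}(1)$. The proof of Theorem~\ref{thm:main} now applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
We use the following result \cite[Theorem~1.1]{BaiZhou}. Suppose that the rows
are i.i.d., that $p/n\to\gamma$, that $\Sigma$ is bounded with limiting
spectral law $\nu$, and that $\operatorname{Var}(r_0^\top Br_0)=o(n^2)$ for
bounded $B$. Then the spectral law of $RR^\top/n$ converges to the law $\rho$
of Appendix~\ref{app:tools}.

The variance condition holds by Lemma~\ref{lem:quad}. By \eqref{eq:szego} with
all shifts zero, $\nu$ is the law of $g(\omega,\theta)$. Hence
$n^{-1}\tr(\lambda+K)^{-1}\toP1/\kappa_0$ for independent windows. Let $A_{-t}$
denote $A$ with row $t$ removed. Then
$\lambda[(\lambda+K)^{-1}]_{tt}=(1+r_t^\top A_{-t}r_t/n)^{-1}$. By
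Lemma~\ref{lem:quad} and a rank-one bound,
$1+\tr(\Sigma A)/n\toP\kappa_0/\lambda$. This gives the first claim.

Put $\zeta_j(\omega)=\int g^j\,d\theta$. Expanding \eqref{eq:kappa} gives,
uniformly in $\omega$,
\[
\kappa=\lambda+\gamma\zeta_1-\frac{\gamma\zeta_2}{\lambda}
+\frac{\gamma\zeta_3+\gamma^2\zeta_1\zeta_2}{\lambda^2}+O(\lambda^{-3}).
\]
The same expansion holds for $\kappa_0$, with each $\zeta_j$ replaced by its
integral. The Fourier coefficients of $\zeta_1$ and $\zeta_2$ are $c(h)^2$ and
$(c*c)(h)^2$. Parseval's identity gives \eqref{eq:gap}. If the sum in
\eqref{eq:gap} vanishes, then
\[
0=\sum_{h\ne0}c(h)(c*c)(h)=\int f^3-\int f\int f^2
=\frac12\iint\{f(\theta)-f(\theta')\}^2\{f(\theta)+f(\theta')\}
\,d\theta\,d\theta',
\]
so $f$ is constant. For constant $f$, the equations for $\kappa$ and $\kappa_0$
coincide. Otherwise $\bar\kappa-\kappa_0$ is analytic and positive for large
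$\lambda$, so its zeros are isolated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The limits of $W_B$ and of the traces \eqref{eq:traces} do not involve the
response. For the conformal width we follow the random-effects calculation of
\cite{PBW}. Given $R$, the vector $\delta=\widehat w-w_0$ is centered Gaussian
with covariance
\[
\frac{s^2\lambda^2}{p}A^2+\frac{\sigma^2}{n}(A-\lambda A^2),
\]
whose operator norm is $O(1/n)$. Thus $a_n^\top\delta\toP0$ for bounded
deterministic $a_n$, and $\|\delta^{\rm lin}\|^2=O_{\PP}(d/n)$. A Gaussian
union bound over a $1/4$-net of the unit sphere, of size at most $9^d$, gives
$\|\Q(\delta)\|_{\op}^2=O_{\PP}(d/n)$. Both $\|\delta\|^2$ and
$\delta^\top\Sigma\delta$ have bounded conditional mean and conditional
variance $O(1/n)$. By \eqref{eq:traces},
\[
\delta^\top\Sigma\delta\toP v:=\sigma^2\Bigl(\frac{\bar\kappa}\lambda-1\Bigr)
+\frac{\lambda\mathcal J}{\gamma}(s^2\lambda-\sigma^2\gamma).
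\]
The later residuals are $u_t-r_t^\top\delta$. Lemma~\ref{lem:law}, with
$b^\top\psi_0=u_0$, gives the limiting law $N(0,\sigma^2+v)$. The calibration
argument of Appendix~\ref{app:main} then yields $W_C^2/(4z^2)\toP\sigma^2+v$.
Subtracting this from the limit of $W_B^2/(4z^2)$ completes the proof.
\end{proof}

\end{document}
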